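\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title[Intersecting families of open sets]{Intersecting Families of Open Sets\\ and the Average Homology of Their Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Chichilnisky, finitely many open sets have a common point if all their unions are acyclic. We extend this to an inequality for open sets in any topological space, over any field. If no $m$ of $n$ sets meet, then for all sizes $1\le j_1<\dots<j_m\le n$, the mean reduced Betti numbers in degree $k-2$ of the unions of $j_k$ sets, weighted by absolute Lagrange interpolation coefficients, sum to at least one.

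For open sets in $\R^d$ we prove two further results. First, if a fraction $\gamma$ of the subfamilies with $d+1$ members have all their unions acyclic, then a fraction $1-(1-\gamma)^{1/(d+1)}$ of the sets meet. Nothing is assumed about the other subfamilies, and the exact finite form of this bound is best possible. Second, for nonempty sets whose unions have prescribed bounds on their Betti numbers, we determine the fraction that must meet, up to a factor depending only on $d$. When every bound is the integer $b\ge1$, this fraction is at least $1/(8db+1)$.
\end{abstract}
\maketitle

\noindent 1. Introduction

\noindent 2. Definitions

\noindent 3. Coalitions and their cones

\noindent 4. Interpolation and intersecting families

\noindent 5. Extensions of theorems of Helly, Kalai, and Eckhoff

\noindent 6. Unions with bounded homology

\noindent 7. Limited arbitrage in large coalitions

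\noindent References

\section{Introduction}

When do the members of a family of sets have a point in common? Chichilnisky \cite{Ch} met this question in comparing market equilibrium with social choice, and answered it through the homology of unions. For a finite open family, all intersections are acyclic, and in particular nonempty, exactly when all unions are acyclic. In $\R^d$ only the subfamilies with at most $d+1$ members need to be examined \cite[Theorems 5 and 6, Proposition 2]{Ch}.

Montejano \cite{Mo} showed that one group for each subfamily suffices to produce a common point: the union of any $j$ members should have no homology in degree $j-2$. This criterion is closely related to the topological Hall theorems of Aharoni and Haxell \cite{AH} and Meshulam \cite{Me}, and to their matroid form in Aharoni and Berger \cite{AB}. All these results require specified groups to vanish without exception.

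We ask how many sets must meet when there are exceptions. The unions may be known only for a few sizes of subfamily. Only some of the subfamilies may have acyclic unions. Or the unions may have homology of moderate rank. We give an answer in each case for arbitrary open sets, which need not be convex or connected. Our conclusions concern the existence of common points; under these hypotheses we make no claim that intersections are acyclic.

The basic result is an inequality among the average Betti numbers of unions, valid in every topological space (Theorem 1). It shows, for example, that the sizes in Montejano's criterion can be chosen freely. If $j_1<\dots<j_m$, and unions of $j_k$ members have no homology in degree $k-2$, then some $m$ members meet. The common-point theorems of Chichilnisky and Montejano correspond to the sizes $1,2,\dots,n$.

The second result concerns open sets in $\R^d$ (Theorem 2). If more than
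\[
\binom n{d+1}-\binom{n-r}{d+1}
\]
of the subfamilies with $d+1$ members satisfy Chichilnisky's condition, or just Montejano's, then $d+r+1$ members meet. For convex sets this is the sharp fractional Helly theorem of Kalai \cite{Ka} and Eckhoff \cite{Ec}. It was extended to good covers by Alon, Kalai, Matou\v sek, and Meshulam \cite{AKMM}.

Later topological versions, by Hell \cite{He}, by Goaoc, Holmsen, and Pat\'akov\'a \cite{GHP}, and by Avvakumov, Bin, and Goaoc \cite{ABG}, count all intersecting subfamilies of a given size, but restrict the homology of intersections throughout the family. Theorem 2 asks more of the subfamilies that it counts and nothing of the others, and it keeps the exact bound of the convex case. A related recent approach to Helly-type theorems, through overlap theorems, is that of Holmsen and Hubard \cite{HH}.

The third result allows the unions of nonempty open sets in $\R^d$ to have Betti numbers up to $b_0,\dots,b_{d-1}$. A simple recursion attaches a number $\rho_d$ to these bounds, and some point lies in a fraction $1/(8d\rho_d+1)$ of the sets (Theorem 3). The bounds are needed only on average, and each at only one size. For every choice of the bounds, convex sets show that the result is optimal up to a factor depending only on $d$ (Theorem 4). We do not know the best dependence on $d$.

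The proofs pair a complex with a line bundle whose twists have cohomology in at most one degree. This device, including the use of products of projective lines, belongs to Eisenbud and Schreyer \cite{ES}, and was extended to free complexes by Eisenbud and Erman \cite{EE}. For a good cover, Hochster's formula makes the sums of Betti numbers of unions into graded Betti numbers of a Stanley--Reisner ring. Theorem 1 is then an explicit inequality of the kind supplied by Boij--S\"oderberg theory \cite{BS,ES}. Our contribution is to carry out the pairing for arbitrary open families, to derive the intersection theorems from it, and to construct the matching examples. The use of generic linear forms to count subfamilies goes back to Kalai \cite{Ka}. Interpolation at the squares, in \S6, is suggested by work on the degree of Boolean functions \cite{NS,Sp}.

The paper is arranged as follows. Sections 2 and 3 fix the notation and recall the economic setting. Section 4 proves the inequality, \S5 the counting theorem, and \S6 the two theorems on bounded homology. Section 7 returns to the cones of a market.

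\section{Definitions}

Throughout, $\{U_\alpha\}_{\alpha\in S}$ is a family of $n\ge1$ open subsets of a topological space $X$. Members are counted by their indices, so repetitions are allowed. As in \cite{Ch}, we put $U^\theta=\bigcup_{\alpha\in\theta}U_\alpha$ for $\theta\subset S$.

Fix a field $F$. We write $H_q$ for \emph{reduced} singular homology over $F$, and $\beta_q$ for its dimension, which may be infinite. Thus $\beta_{-1}$ is $1$ for the empty space and $0$ for every other space. A space is \emph{acyclic} if all these groups vanish; this follows from acyclicity over the integers. Extending the field changes no Betti number, so we assume that $F$ is algebraically closed.

\begin{dfn}
For $1\le j\le n$, the \emph{mean Betti numbers} of the family are
\[
M_q(j)=\binom nj^{-1}\sum_{|\theta|=j}\beta_q(U^\theta).
\]
\end{dfn}

\begin{dfn}
The \emph{weights} of a sequence of positive integers $j_1<\dots<j_m$ are
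\[
L_k=\prod_{i\ne k}\frac{j_i}{|j_i-j_k|},\qquad 1\le k\le m.
\]
\end{dfn}

By Lagrange's formula, $f(0)=\sum_k(-1)^{k-1}L_kf(j_k)$ for every real polynomial $f$ of degree less than $m$.

\begin{dfn}
A set $\theta\subset S$ is \emph{admissible} if $H_{|\eta|-2}(U^\eta)=0$ for every nonempty $\eta\subset\theta$.
\end{dfn}

Subsets of admissible sets are admissible. A subfamily is admissible if all its nonempty subfamilies have acyclic unions. By \cite[Theorem 5]{Ch}, it is also admissible if they all have integrally acyclic intersections. Conversely, a nonempty admissible subfamily has a common point, by \cite{Mo} or Corollary 1 below. For convex sets and good covers, therefore, admissible means intersecting.

\begin{dfn}
For $d\ge1$, the family satisfies \emph{condition $V_d$} if $H_q(U^\theta)=0$ for all $q\ge d$ and all $\theta\subset S$.
\end{dfn}

Every open family in $\R^d$ satisfies $V_d$.

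\section{Coalitions and their cones}

In the model of \cite[\S\S3--4]{Ch}, each trader $\alpha$ in a market with $d$ goods has a \emph{market cone} $D_\alpha\subset\R^d$. We assume only that these cones are open and nonempty. A coalition has \emph{limited arbitrage} if its cones have a common point. It has \emph{limited diversity} if the cones of each nonempty subcoalition have an acyclic union.

Chichilnisky relates the first condition to competitive equilibrium and the second to social choice, and proves that for convex cones they coincide. This leaves open how much of a market retains limited arbitrage when diversity is only partly limited. We treat this question about the cones in \S7; the economic existence theorems play no part in our proofs.

\section{Interpolation and intersecting families}

In this section $X$ is arbitrary. Theorem 1 has the form of Lagrange's formula, with a different Betti number at each node. Its proof rests on an acyclic complex, constructed in Proposition 1, which is used again in \S5. Corollaries 1 and 2 treat the case where the Betti numbers vanish.

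\begin{theorem}
Suppose that no $m$ members of an open family of $n$ sets have a common point. Then for all integers $1\le j_1<\dots<j_m\le n$,
\begin{equation}\label{main}
\sum_{k=1}^m L_k\,M_{k-2}(j_k)\ \ge\ 1 .
\end{equation}
\end{theorem}

We begin with the complex. Let $C(\theta)$ be the augmented chain complex generated by the empty simplex, in degree $-1$, and by the singular simplices whose image lies in some $U_\alpha$ with $\alpha\in\theta$. Since the sets are open, its homology is $H_*(U^\theta)$ \cite[Proposition 2.21]{Hat}. These complexes increase with $\theta$, and $C(\emptyset)$ is one copy of $F$ in degree $-1$.

Let $Y$ be a projective variety over $F$, let $\cL$ and $\cE$ be line bundles on $Y$, and write $\cE(j)=\cE\otimes\cL^{j}$. Call sections $x_\alpha$ of $\cL$, $\alpha\in S$, \emph{adapted} if they have no common zero and, for each $p\in X$, the sections $x_\alpha$ with $p\notin U_\alpha$ already have no common zero.

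Order $S$, and put $\epsilon(\alpha,\theta)=(-1)^{|\{\alpha'\in\theta:\alpha'<\alpha\}|}$. Form the complex of quasi-coherent sheaves
\[
\cK=\bigoplus_{\theta\subset S}C(\theta)\otimes_F\cE(|\theta|),
\]
where $C_q(\theta)\otimes\cE(|\theta|)$ has cohomological degree $|\theta|-q$. Using a subscript to mark the summand, the differential is
\begin{equation}\label{diff}
(c\otimes s)_\theta\longmapsto(-1)^{|\theta|}(\partial c\otimes s)_\theta+\sum_{\alpha\notin\theta}\epsilon(\alpha,\theta)\,(c\otimes x_\alpha s)_{\theta\cup\{\alpha\}}.
\end{equation}
Let $\check C$ denote the alternating \v Cech complex of a fixed finite affine cover of $Y$. Finally, let $T$ be the total complex
\[
T=\check C(\cK)=\bigoplus_{\theta\subset S}C(\theta)\otimes_F\check C(\cE(|\theta|)).
\]

\begin{proposition}
If the sections are adapted, then $T$ has zero cohomology.
\end{proposition}

\begin{proof}
Filter $\cK$ by the subcomplexes in which $q\le q_0$, for $q_0=-1,0,\dots$. The successive quotients retain only the second part of \eqref{diff}. They split into complexes $\cK_\sigma$, one for each simplex $\sigma$, where $\cK_\sigma$ is the sum of the $\cE(|\theta|)$ over those $\theta$ with $\sigma\in C(\theta)$.

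Fix $\sigma$ and $y\in Y$. If $\sigma$ is nonempty, choose a point $p$ in its image, and then $\alpha$ with $p\notin U_\alpha$ and $x_\alpha(y)\ne0$. If $\sigma$ is empty, choose any $\alpha$ with $x_\alpha(y)\neq0$. In both cases, adding $\alpha$ to $\theta$ does not affect whether $\sigma\in C(\theta)$.

Thus $\cK_\sigma$ is, up to shift and signs, the mapping cone of multiplication by $x_\alpha$, from the terms that omit $\alpha$ to those that contain it. Near $y$ this map is an isomorphism. Hence every $\cK_\sigma$ is exact. The filtration is bounded below and exhaustive, so $\cK$ is exact.

An exact complex of quasi-coherent sheaves has an exact complex of sections on every affine open set. Intersections of members of the cover are affine. The finite filtration of $T$ by \v Cech degree therefore has exact quotients, and $T$ is exact.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Put $N=n-m$, and let $r_1,\dots,r_N$ be the elements of $\{1,\dots,n\}$ other than the $j_k$. Take
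\[
Y=(\PP^1)^N,\qquad \cL=\cO(1,\dots,1),\qquad \cE=\cO(-r_1-1,\dots,-r_N-1).
\]
When $N=0$, the variety is a point.

Since $\cL$ has no base points and $F$ is infinite, there are sections $x_\alpha$ of which no $N+1$ have a common zero. Indeed, choose them in turn, so that each is not identically zero on $Y$ or on any component of an intersection of earlier zero sets. Every point of $X$ lies outside at least $n-m+1=N+1$ members. So these sections are adapted.

On $\PP^1$, the cohomology of $\cO(j-r-1)$ has dimension $|j-r|$. It lies in degree $0$ if $j>r$, and in degree $1$ if $j<r$. By the K\"unneth formula, the cohomology of $\cE(j)$ has dimension
\[
w(j)=\prod_{i=1}^N|j-r_i|
\]
and lies in the single degree $p(j)=|\{i:r_i>j\}|$. For $0\le j\le n$ it is nonzero only when $j$ is $0$ or some $j_k$. Moreover,
\[
p(0)=N,\qquad p(j_k)=(n-j_k)-(m-k)=N+k-j_k .
\]

Let $T_j\subset T$ be the subcomplex of terms with $|\theta|\ge j$. The cohomology of $T_j/T_{j+1}$ is the sum of the spaces
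\[
H_q(U^\theta)\otimes H^{p(j)}(Y,\cE(j)),\qquad|\theta|=j,
\]
placed in degree $j-q+p(j)$. For $j=0$ this is a space of dimension $w(0)$ in degree $N+1$. For $j=j_k$ the degree is $N+k-q$, which equals $N+2$ exactly when $q=k-2$.

Proposition 1 gives $H^{N+1}(T/T_1)\cong H^{N+2}(T_1)$. Consequently
\[
w(0)\le\sum_{j=1}^n\dim H^{N+2}(T_j/T_{j+1})
=\sum_{k=1}^m\binom n{j_k}w(j_k)\,M_{k-2}(j_k).
\]
Finally,
\[
w(0)=\frac{n!}{j_1\cdots j_m},\qquad
w(j_k)=\frac{(j_k-1)!\,(n-j_k)!}{\prod_{i\ne k}|j_i-j_k|}.
\]
Thus $\binom n{j_k}w(j_k)/w(0)=L_k$, which proves \eqref{main}.
\end{proof}

\begin{corollary}
Let $1\le j_1<\dots<j_m\le n$. Suppose that, for each $k$, we have $H_{k-2}(U^\theta)=0$ whenever $|\theta|=j_k$. Then some $m$ members have a common point.
\end{corollary}

\begin{proof}
The left side of \eqref{main} is zero.
\end{proof}

In particular, if all unions of $j$ members are acyclic for each of $m$ different values of $j$ in $\{1,\dots,n\}$, then $m$ members meet.

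\begin{corollary}
Let the family satisfy $V_d$, and let $1\le j_1<\dots<j_{d+1}\le n$. Suppose that, for each $k$, we have $H_{k-2}(U^\theta)=0$ whenever $|\theta|=j_k$. Then some point lies in all but at most $j_{d+1}-d-1$ members.
\end{corollary}

\begin{proof}
Append $j_{d+1}+1,\dots,n$ to the sequence. The new conditions in Corollary 1 concern degrees at least $d$, so they hold by $V_d$.
\end{proof}

\begin{ex}
Neither Theorem 1 nor Corollary 2 has room to spare. Take $t$ hyperplanes in general position in $\R^d$, cut them down to a large ball, and thicken them slightly. This gives a family $G(t,d)$ of open convex sets in which every $d$ members meet and no $d+1$ do. By the nerve theorem, a union of $j\ge1$ members has homology only in degree $d-1$, of dimension $\binom{j-1}d$.

For $G(n,m-1)$, with $m\ge2$, and the sizes $1,\dots,m-1,j$, we have $L_m=\binom{j-1}{m-1}^{-1}$. So equality holds in \eqref{main} for every $j$ with $m\le j\le n$.

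For Corollary 2, put $j=j_{d+1}$ and add $n-j+1$ copies of $\R^d$ to $G(j-1,d)$. The hypotheses hold, and every point lies outside at least $j-d-1$ members. Thus the corollary is sharp for every choice of sizes.
\end{ex}

\section{Extensions of theorems of Helly, Kalai, and Eckhoff}

In Theorem 1 a single union with large homology can dominate a mean. Under condition $V_d$ we now count each inadmissible subfamily just once, however large its homology may be. Proposition 2 is the algebraic statement behind the count. Theorem 2 and Corollaries 3 and 4 follow by choosing linear forms in general position.

\begin{theorem}
Let an open family of $n$ sets satisfy $V_d$, as every open family in $\R^d$ does, and let $0\le r\le n-d-1$. If more than
\[
\binom n{d+1}-\binom{n-r}{d+1}
\]
subfamilies with $d+1$ members are admissible, then some $d+r+1$ members have a common point.
\end{theorem}

For $r=n-d-1$ the hypothesis says that all these subfamilies are admissible, and the conclusion is that the whole family meets. This case contains the topological Helly theorem and the common-point conclusion of \cite[Proposition 2]{Ch} for open sets.

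\begin{proposition}
Let the family satisfy $V_d$. Let $P=\bigoplus_eP_e$ be a polynomial ring over $F$ in $N+1\ge1$ variables. Let $x_\alpha$, $\alpha\in S$, be linear forms which span $P_1$. Suppose that for each $p\in X$ the forms $x_\alpha$ with $p\notin U_\alpha$ also span $P_1$. Then $P_{d+1}$ lies in the ideal $I$ generated by the products
\[
x_\theta=\prod_{\alpha\in\theta}x_\alpha,\qquad\theta\text{ inadmissible},\quad|\theta|\le d+1 .
\]
\end{proposition}

\begin{proof}
Apply Proposition 1 with $Y=\PP^N$, $\cL=\cO(1)$, and $\cE=\cO(-N-d-2)$. Put $P_e=0$ for $e<0$. For $N\ge1$, the only cohomology groups of $\cE(j)$ are
\[
H^0(Y,\cE(j))=P_{j-N-d-2},\qquad H^N(Y,\cE(j))=P_{d+1-j}^{\,*},
\]
by \cite[III.5.1]{Har}. A form $x$ acts on the second group by $(x\xi)(f)=\xi(xf)$. Consider the complexes
\[
T'=\bigoplus_\theta C(\theta)\otimes P_{|\theta|-N-d-2},\qquad
T''=\bigoplus_\theta C(\theta)\otimes P^{\,*}_{d+1-|\theta|},
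\]
both graded by $|\theta|-q$, with differential \eqref{diff}.

Taking \v Cech cohomology first gives a spectral sequence for $T$ with just these two rows. It converges because there are finitely many \v Cech degrees. Since $T$ is exact, the differential between the rows is an isomorphism
\begin{equation}\label{rows}
H^1(T'')\cong H^{N+2}(T').
\end{equation}
When $N=0$, use the cover with one member. There is then an exact sequence $0\to T'\to T\to T''\to0$, which also gives \eqref{rows}.

Filter $T'$ by $|\theta|$. A contribution to degree $N+2$ requires $H_q(U^\theta)\ne0$, with $q=|\theta|-N-2$ and $|\theta|\ge N+d+2$. Then $q\ge d$, which $V_d$ excludes. Hence $H^1(T'')=0$.

Next we choose chains $c_\theta\in C_{|\theta|-1}(\theta)$ for all admissible $\theta$. We take $c_\emptyset=1$ and require, for $\theta\neq\emptyset$, that
\begin{equation}\label{fill}
(-1)^{|\theta|}\partial c_\theta+\sum_{\alpha\in\theta}\epsilon(\alpha,\theta)\,c_{\theta\setminus\{\alpha\}}=0 .
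\end{equation}
This is possible by induction on $|\theta|$. The sum is a cycle, because the terms of its boundary cancel in pairs. It is a boundary in $C(\theta)$ because $H_{|\theta|-2}(U^\theta)=0$.

Let $\xi\in P_{d+1}^*$ vanish on $I\cap P_{d+1}$. Then $x_\theta\xi=0$ for every inadmissible $\theta$. Put
\[
z=\sum_{\theta\text{ admissible}}(c_\theta\otimes x_\theta\xi)_\theta ,
\]
an element of degree $1$ in $T''$. Its differential vanishes at each admissible $\theta$ by \eqref{fill}. At an inadmissible $\theta$, every term of the differential contains the factor $x_\theta\xi=0$. So $z$ is a cocycle, and hence a coboundary.

A coboundary has zero component at $\theta=\emptyset$, because $C_0(\emptyset)=0$. That component of $z$ is $1\otimes\xi$. Thus $\xi=0$, and $P_{d+1}\subset I$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Suppose that no point lies in $d+r+1$ members. Put $N=n-d-r-1$, and choose linear forms $x_\alpha$ in $N+1$ variables such that any $N+1$ of them are independent. Each point lies outside at least $N+1$ members, so Proposition 2 applies.

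For any set $Q$ of $N+e$ indices, the products $x_\eta$ with $\eta\subset Q$ and $|\eta|=e$ form a basis of $P_e$. Their number is $\dim P_e$. They are independent because $x_\eta$ is the only one that is nonzero at the common zero in $\PP^N$ of the $N$ forms indexed by $Q\setminus\eta$.

Let $\theta$ be inadmissible, with $e=d+1-|\theta|\ge0$. There are $n-|\theta|=N+e+r$ indices outside $\theta$, so $Q$ can be chosen disjoint from $\theta$. Hence $x_\theta P_e$ is spanned by products $x_{\theta\cup\eta}$, where $\theta\cup\eta$ is inadmissible and has $d+1$ elements.

By Proposition 2, such products span $P_{d+1}$. There are therefore at least
\[
\dim P_{d+1}=\binom{N+d+1}{d+1}=\binom{n-r}{d+1}
\]
inadmissible subfamilies with $d+1$ members, contrary to the hypothesis.
\end{proof}

\begin{ex}
The bound is best possible for all $n,d,r$. Add $r$ copies of $\R^d$ to the family $G(n-r,d)$ of Example 1. No $d+r+1$ members meet, and exactly $\binom{n-r}{d+1}$ subfamilies with $d+1$ members are inadmissible.
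\end{ex}

\begin{corollary}[Fractional Helly theorem for admissible subfamilies]
Let an open family of $n\ge d+1$ sets satisfy $V_d$. If a fraction $\gamma$ of its subfamilies with $d+1$ members are admissible, then some point lies in at least $(1-(1-\gamma)^{1/(d+1)})\,n$ members.
\end{corollary}

\begin{proof}
Let $a$ be the largest number of members with a common point. We may assume that $\gamma>0$ and $a<n$. Then $a>d$ by Corollary 1, applied to an admissible subfamily. Theorem 2 with $r=a-d$ gives
\[
1-\gamma\ \ge\ \binom{n-a+d}{d+1}\Big/\binom n{d+1}\ \ge\ (1-a/n)^{d+1}.\qedhere
\]
\end{proof}

Proposition 2 also carries the colorful fractional Helly bound of Bulavka, Goodarzi, and Tancer \cite{BGT} over to open sets.

\begin{corollary}[Colorful version]
Let an open family satisfy $V_d$, and partition $S$ into $S_1,\dots,S_{d+1}$. Let $r_i$ be the largest number of members indexed by $S_i$ with a common point. Then at least $\prod_i(|S_i|-r_i)$ of the subfamilies with one index from each $S_i$ are inadmissible.
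\end{corollary}

\begin{proof}
We may assume that every factor is positive. Take $P_1=\bigoplus_iW_i$, where $\dim W_i=|S_i|-r_i$. Choose the forms $x_\alpha$, $\alpha\in S_i$, in general position in $W_i$. Proposition 2 applies, and $I$ is homogeneous for the grading by the degrees in $W_1,\dots,W_{d+1}$. In multidegree $(1,\dots,1)$, it is spanned by the products belonging to the subfamilies being counted. This part of $P$ has dimension $\prod_i\dim W_i$.
\end{proof}

\section{Unions with bounded homology}

We now allow homology in every degree below $d$. Theorem 3 finds a point in many members by a suitable choice of sizes in Theorem 1. Theorem 4 gives convex families with the matching behavior.

Given nonnegative integers $b_0,\dots,b_{d-1}$, define
\begin{equation}\label{rho}
\rho_0=1,\qquad
\rho_k=\max\left\{\rho_{k-1},\ \left\lceil(b_{k-1}\rho_0\rho_1\cdots\rho_{k-1})^{1/k}\right\rceil\right\}\quad(1\le k\le d).
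\end{equation}
If every $b_q$ equals $b\ge1$, then $\rho_d=b$. If only $b_{d-1}$ is nonzero, then $\rho_d=\lceil b_{d-1}^{1/d}\rceil$. For $d=2$ and $b_0\ge1$, we get $\rho_2=\max\{b_0,\lceil\sqrt{b_0b_1}\,\rceil\}$.

Let $\mu$ be a probability measure on $S$. Write $E_q(j)$ for the expected value of $\beta_q$ of the union of $j$ members drawn independently according to $\mu$. Put
\[
\lambda=\max_{p\in X}\ \mu\{\alpha:p\in U_\alpha\}.
\]

\begin{theorem}
Let a finite family of nonempty open sets satisfy $V_d$. If
\[
E_{k-1}(4k^2\rho_k)\le b_{k-1}\qquad(1\le k\le d),
\]
then
\[
\lambda>1-e^{-1/(8d\rho_d)}\ge\frac1{8d\rho_d+1}.
\]
In particular, this holds for every $\mu$ if $\beta_q(U^\theta)\le b_q$ for all $\theta$ and all $0\le q<d$.
\end{theorem}

We first put Theorem 1 in a form that does not involve $n$.

\begin{proposition}
Let a finite family of nonempty open sets satisfy $V_d$, and suppose that $\lambda<1$. For all positive integers $j_1<\dots<j_{d+1}$, with weights $L_k$,
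\[
\sum_{k=1}^{d+1}L_k\,(1-\lambda)^{-j_k}E_{k-2}(j_k)\ge1 .
\]
\end{proposition}

\begin{proof}
Discard the members of mass zero. We may assume that the expectations in the sum are finite. Then $\beta_{k-2}(U^\theta)$ is finite whenever $1\le|\theta|\le j_k$.

For large $t$, form a family of $t$ sets by repeating each $U_\alpha$, in proportions tending to $\mu(\alpha)$. Let $a$ be the largest number of its members with a common point, so that $a/t\to\lambda$. Apply Theorem 1 to this family with the $d+1+a$ sizes
\[
j_1,\dots,j_{d+1},\ t-a+1,\dots,t.
\]
They are increasing for large $t$, since $\lambda<1$.

By $V_d$, only the first $d+1$ terms can be nonzero. The weight of $j_k$ in the longer sequence is
\[
L_k\prod_{i=t-a+1}^t\frac i{i-j_k}=L_k\binom t{j_k}\Big/\binom{t-a}{j_k},
\]
which tends to $L_k(1-\lambda)^{-j_k}$. The corresponding mean Betti number tends to $E_{k-2}(j_k)$.
\end{proof}

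\begin{proof}[Proof of Theorem 3]
Use the sizes $1,t_1,\dots,t_d$, where $t_k=4k^2\rho_k$. Let $\Lambda_k$ be the weight of $t_k$. Since the $\rho_k$ are nondecreasing,
\begin{align*}
\Lambda_k&=\frac1{t_k-1}\prod_{1\le i<k}\frac{t_i}{t_k-t_i}\prod_{k<i\le d}\frac{t_i}{t_i-t_k}\\
&\le\frac{\rho_0\cdots\rho_{k-1}}{\rho_k^{\,k}}\cdot\frac1{4k^2-1}\prod_{\substack{1\le i\le d\\ i\ne k}}\frac{i^2}{|i^2-k^2|}.
\end{align*}
The last product is
\[
\frac{2(d!)^2}{(d-k)!\,(d+k)!}=2\prod_{i=1}^k\Bigl(1-\frac k{d+i}\Bigr)\le2e^{-k^2/(2d)}.
\]
By \eqref{rho}, therefore,
\begin{equation}\label{weight}
\Lambda_kb_{k-1}\le\frac{2e^{-k^2/(2d)}}{4k^2-1}.
\end{equation}

Suppose that $1-\lambda\ge e^{-1/(8d\rho_d)}$. Then $(1-\lambda)^{-t_k}\le e^{k^2/(2d)}$. The size $1$ contributes nothing to Proposition 3, because the members are nonempty. That proposition now gives
\[
1\le\sum_{k=1}^d\frac2{4k^2-1}=1-\frac1{2d+1},
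\]
a contradiction. The last inequality of the theorem follows from $e^x\ge1+x$.
\end{proof}

The same estimate gives a weaker conclusion with no condition on dimension. It parallels the bound of Nisan and Szegedy \cite{NS} on the degree of a bounded polynomial.

\begin{corollary}
Let $n$ nonempty open sets in any space satisfy $M_q(j)\le b$ for all $q\ge0$ and $1\le j\le n$, where $b\ge1$ is an integer. Then more than $\frac12\sqrt{n/b}$ of them have a common point.
\end{corollary}

\begin{proof}
Put $d=\lfloor\frac12\sqrt{n/b}\rfloor$; the case $d=0$ is trivial. Use the sizes $1$ and $4k^2b$, $1\le k\le d$. By the numerical estimate \eqref{weight}, with every $b_q=b$, the left side of \eqref{main} is less than $1$. So $d+1$ members meet.
\end{proof}

\begin{theorem}
Let $d\ge1$ and $C_d=3\cdot5\cdots(2d+1)$. For all nonnegative integers $b_0,\dots,b_{d-1}$, there is a family of at least $\rho_d/C_d$ nonempty open convex sets in $\R^d$ such that no $d+1$ of them meet and
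\[
\beta_q(U^\theta)\le b_q\qquad\text{for all $\theta$ and all $0\le q<d$.}
\]
For the uniform measure, this family has $\lambda\le dC_d/\rho_d$.
\end{theorem}

\begin{proof}
We describe the nerve, bound its homology, and then realize it by convex sets.

\emph{The nerve.} Put $n_0=1$. For $1\le k\le d$, let $n_k$ be the largest positive multiple of $n_{k-1}$ such that
\begin{equation}\label{nk}
(k-1)!\,n_k^{\,k}\le b_{k-1}n_0\cdots n_{k-1}.
\end{equation}
If there is none, put $n_k=n_{k-1}$.

We claim that $\rho_k\le C_kn_k$, where $C_0=1$. Let $x=(b_{k-1}n_0\cdots n_{k-1})^{1/k}$. Since $(k-1)!\le k^k$, we have $n_k\ge x/(2k)$. By induction,
\[
\rho_k\le\max\{C_{k-1}n_{k-1},\,1+C_{k-1}x\}\le(2k+1)C_{k-1}n_k,
\]
as claimed.

Let $|S|=n_d$. Choose partitions $\Pi_0,\dots,\Pi_d$ of $S$, starting with $\Pi_0=\{S\}$, so that each class of $\Pi_{k-1}$ splits into $n_k/n_{k-1}$ equal classes of $\Pi_k$. Thus $\Pi_d$ consists of singletons. For $\sigma\subset S$, let $m_k(\sigma)$ count the classes of $\Pi_k$ that meet $\sigma$. Define the simplicial complex
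\[
K=\{\sigma\subset S:\ m_k(\sigma)\le k\text{ for }1\le k\le d\}.
\]
Its faces have at most $d$ elements.

We list the elements of a nonempty set $\sigma$ as $v_1,v_2,\dots$, in such a way that for each $k$ the first $m_k(\sigma)$ represent the classes of $\Pi_k$ that meet $\sigma$. This is possible because each partition refines the one before.

\emph{Its homology.} Fix a nonempty $\theta\subset S$ and $1\le k\le d$. Write $K[\theta]$ for the induced subcomplex. Choose one element of $\theta$ in each class of $\Pi_k$ that meets $\theta$. Let $\theta'$ be the set of these representatives, and let $\pi:K[\theta]\to K[\theta']$ send each vertex to its representative. This map is simplicial.

For a nonempty face $\sigma$ of $K[\theta]$, let $\Gamma(\sigma)$ be the subcomplex induced on $\pi^{-1}(\pi\sigma)$. It contains $\sigma$ and $\pi\sigma$, and it increases with $\sigma$. Every set of at most $k+1$ of its vertices is a face: the conditions at levels up to $k$ are inherited from $\sigma$, and the others hold by cardinality. So $\Gamma(\sigma)$ has no reduced homology in degrees below $k$.

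The acyclic carrier construction now gives a chain homotopy between the identity and $\pi$ through degree $k-1$. Hence $H_{k-1}(K[\theta'])$ maps onto $H_{k-1}(K[\theta])$.

For $k=1$ this gives $\beta_0(K[\theta])\le n_1-1\le b_0$. For $k\ge2$ we count the faces of $K[\theta']$ with $k$ elements. If $n_k=n_{k-1}$, there are none. Otherwise \eqref{nk} holds. In such a face, $v_{i+1}$ shares its class of $\Pi_i$ with one of $v_1,\dots,v_i$, because $m_i\le i$. The number of these faces is therefore at most
\[
n_k\prod_{i=1}^{k-1}\frac{i\,n_k}{n_i}\le b_{k-1}.
\]
In all cases, $\beta_{k-1}(K[\theta])\le b_{k-1}$.

\emph{The convex sets.} Let $y_1,\dots,y_{d-1}$ be coordinates on $\R^{d-1}$. For each $1\le k\le d$ and each class $A$ of $\Pi_k$, choose an affine function $g_{k,A}$ of $y_1,\dots,y_{k-1}$. Take all their coefficients to be algebraically independent over $\mathbb Q$. Write $A_k(\alpha)$ for the class of $\alpha$ in $\Pi_k$, and for $\varepsilon>0$ put
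\[
f_\alpha=\sum_{k=1}^d\varepsilon^k g_{k,A_k(\alpha)}.
\]

Fix a nonempty $\sigma\subset S$, listed as above. For $m_{k-1}(\sigma)<i\le m_k(\sigma)$, let $i'\le m_{k-1}(\sigma)$ be the index with $A_{k-1}(v_{i'})=A_{k-1}(v_i)$. The functions $f_\alpha$, $\alpha\in\sigma$, agree at a point exactly when
\[
\varepsilon^{-k}(f_{v_i}-f_{v_{i'}})=0\qquad(2\le i\le|\sigma|)
\]
there, with $k$ depending on $i$ as described. As $\varepsilon\to0$, equation $i$ tends to
\begin{equation}\label{limit}
g_{k,A_k(v_i)}-g_{k,A_k(v_{i'})}=0 .
\end{equation}
The first function in each equation occurs nowhere else in the system. So the coefficients of \eqref{limit} are algebraically independent.

If $\sigma\in K$, then $i\le k$ in each equation, so equation $i$ involves $y_{i-1}$. The system \eqref{limit} then has full row rank.

If $\sigma\notin K$, let $k$ be least with $m_k(\sigma)>k$. Equations $2,\dots,k+1$ involve only $y_1,\dots,y_{k-1}$. Equation $i$ involves $y_{i-1}$ for $i\le k$, and equation $k+1$ has a constant term. Their $k\times k$ augmented matrix is therefore nonsingular, and the system has no solution.

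Choose a closed ball in $\R^{d-1}$ whose interior contains a solution of \eqref{limit} for each nonempty face. For small $\varepsilon$, the systems of full row rank still have solutions in the ball. By compactness, the inconsistent systems still have none there. The graphs of the $f_\alpha$ over the ball are thus compact convex subsets of $\R^d$ with nerve $K$.

Sufficiently small open convex neighborhoods $U_\alpha$ of these graphs have the same nerve. By the nerve theorem, $U^\theta$ has the homology of $K[\theta]$.
\end{proof}

\section{Limited arbitrage in large coalitions}

We return to the question of \S3. Each of the three ways of relaxing the hypothesis on unions gives a coalition with limited arbitrage.

\begin{theorem}
Consider $n\ge d+1$ traders whose market cones are nonempty open subsets of $\R^d$.

\textup{(a)} Let $1\le j_1<\dots<j_{d+1}\le n$. Suppose that the cones of every coalition of one of these sizes have an acyclic union. Then a coalition with limited arbitrage is obtained by excluding at most $j_{d+1}-d-1$ traders.

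\textup{(b)} Suppose that a fraction $\gamma$ of the coalitions of $d+1$ traders have limited diversity. Then some coalition of at least $(1-(1-\gamma)^{1/(d+1)})\,n$ traders has limited arbitrage.

\textup{(c)} Suppose that every Betti number of every union of the cones is at most $b$, where $b\ge1$ is an integer. Then some coalition of more than $n/(8db+1)$ traders has limited arbitrage. The traders can be partitioned into at most $8db\ln n+1$ coalitions with limited arbitrage.
\end{theorem}

\begin{proof}
Part (a) follows from Corollary 2, and part (b) from Corollary 3. The first statement of (c) is Theorem 3 for the uniform measure, with $\rho_d=b$.

For the partition, remove a largest coalition with limited arbitrage and repeat. The hypothesis passes to the remaining traders. By Theorem 3, each step leaves a fraction less than $e^{-1/(8db)}$ of them. None remain after $\lfloor8db\ln n\rfloor+1$ steps.
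\end{proof}

\end{document}
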